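# Frank-Wolfe without the Vertex Scan: Minimizing over a Convex Hull with Nearly Linear Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a convex $\beta$-smooth function, given by an oracle, over the convex hull of $n$ points in $\mathbb R^d$. Let $D_{\max}$ be the diameter, $\epsilon$ the error, and $\kappa=\beta D_{\max}^2/\epsilon$. The Frank-Wolfe algorithms of [Song, Xu, Yang and Zhang, 2022] take $O(\kappa)$ iterations. Each costs $\widetilde O(d+n^\rho)$ or $\widetilde O(d+n)$, and both bounds deteriorate as $\epsilon$ decreases. We give three algorithms whose running time is $\widetilde O(nd)$ plus the following.

- A Frank-Wolfe algorithm takes $\widetilde O(\kappa)$ iterations of cost $\widetilde O(d)$.
- An accelerated algorithm takes $\widetilde O(\sqrt\kappa)$ iterations of cost $\widetilde O(d\sqrt{\min\{n,\kappa\}})$.
- A cutting-plane algorithm takes $\widetilde O(d)$ iterations of cost $\widetilde O(d^\omega)$. It needs no smoothness and depends polylogarithmically on $1/\epsilon$.

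Each iteration makes one oracle call. For $n\ge d^\omega$ and every accuracy, $\widetilde O(\min\{\sqrt\kappa,d\})$ oracle calls and time nearly linear in the input size therefore suffice.

## 1 Introduction

Many iterative methods become faster when a data structure replaces their most expensive step. For the Frank-Wolfe (FW) algorithm over a finite set $S$, this step is the search for a vertex that correlates well with the negative gradient. A scan of $S$ costs $nd$ per iteration.

Shrivastava, Song and Xu [SSX21] implemented the search by locality-sensitive hashing. Song, Xu, Yang and Zhang [SXYZ22] improved their bounds with random projections and adaptive inner product estimation. Three limitations remain.

1. The cost per iteration is polynomial in $n$.
2. The search threshold $r$ must decrease in proportion to $\epsilon$. The hashing exponent $\rho$ then tends to $1$, and the cost of estimation grows like $r^{-2}$.
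3. The number of gradients is proportional to $1/\epsilon$. Accelerated and cutting-plane methods use far fewer, but their standard implementations scan $S$ in every iteration.

We remove these limitations by amortizing over the run. The queries of an optimization algorithm are strongly related, and we use this to ensure that the average vertex is examined only polylogarithmically many times.

Our first data structure attaches a Poisson clock to each vertex. Given an affine function, it either finds a vertex where the function is negative or adds the function to an inequality valid on all of $S$. A logarithmic potential bounds the number of rings. This gives an FW direction search in amortized time $\widetilde O(d)$. It also lets a cutting-plane method work over the convex hull without ever separating a point from it.

Our second data structure maintains the weights of an accelerated mirror descent method. We regularize the method so that the weights move little on every time scale, and we recompute only those that have moved.

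The $\widetilde O(nd)$ term in our bounds is spent during the run. Unlike the preprocessing in [SXYZ22], it must be paid again for a new objective. For the single-objective problem posed there, our accelerated algorithm improves the total time of both choices in their main theorem (up to logarithmic factors), under the same assumptions.

**Roadmap.** Section 2 discusses earlier work. Section 3 formulates the problem and describes the algorithms. Section 4 states the main theorem and proves its FW part, and Section 5 concludes. Section 6 collects tools, and Sections 7 and 8 build the data structures. Section 9 analyzes the other two algorithms. Section 10 treats herding.

## 2 Related work

### 2.1 Frank-Wolfe Algorithms

FW [FW56, Jag13] needs $O(\kappa)$ gradients and linear minimizations. Conditional gradient sliding [LZ16] reduces the gradients to $O(\sqrt\kappa)$ but keeps $O(\kappa)$ linear minimizations. Nesterov's method with the entropy [Nes05] takes $\widetilde O(\sqrt\kappa)$ scans of $S$. Cutting-plane methods [Vai96, JLSW20] take $\widetilde O(d)$ gradients, and each separation from the hull is a tall linear program [BLL+21]. Braun, Pokutta and Zink [BPZ17] observed that FW needs only a sufficiently good vertex, and we use their observation.

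Faster methods are known for explicit bilinear and quadratic objectives [CHW12, CJST19]. The closest is that of Carmon, Jambulapati, Jin and Sidford [CJJS24]. It solves minimum enclosing ball to relative error $1/\kappa$ in time $\widetilde O(nd+nd^{2/3}\kappa^{1/3}+d\kappa)$, which is nearly linear for $\kappa\le\min\{n,d\}$. Our bound is nearly linear, apart from the oracle calls, for all $\kappa\le n$ and for any smooth convex objective.

### 2.2 Adaptive Data Structures for Optimization

Search structures robust to adaptive queries are developed in [FFL+25, AHKO26]. Their query time is polynomial in $n$.

We borrow several ideas. Maintaining a matrix-vector product with sketches on dyadic time windows comes from [BLSS20, CJJS24]. So does the principle of making the answers independent of the sketch. Regularizing toward several earlier iterates is the prox multi-point method of Karmarkar, O'Carroll and Sidford [KOS26], who use it to bound the number of matrix-vector products in games. A sum of entropy and log-barrier appears in [BCL18], the snapshot estimator in [JZ13], and the hybrid volumetric barrier in the work of Vaidya. The clocks are related in spirit to Clarkson's reweighting [Cla95] and to the randomized updates of [KY14].

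## 3 Faster Algorithms with Amortized Data Structures

### 3.1 Problem Formulation

**Problem 3.1.** Let $S=\{a_1,\dots,a_n\}\subset\mathbb R^d$, $n\ge2$, have convex hull $\mathcal B$ and diameter $D_{\max}>0$. Let $f:\mathbb R^d\to\mathbb R$ be convex and $\beta$-smooth, and let $f^*=\min_{\mathcal B}f$. Given $\epsilon>0$, find an explicit convex combination $w$ of $S$ such that $f(w)\le f^*+\epsilon$ with probability $1-1/\mathrm{poly}(n)$.

We write $\kappa=\max\{2,\beta D_{\max}^2/\epsilon\}$, and $\mathcal T_f$ for the time of an oracle call. Let $G$ be a Lipschitz constant of $f$ on the ball of radius $2D_{\max}$ about $a_1$, for instance $\|\nabla f(a_1)\|+2\beta D_{\max}$. A 2-approximation of $D_{\max}$ is computable in $O(nd)$ time, so we treat $D_{\max}$ as known.

We count operations on real numbers, including elementary functions and draws from standard distributions. Matrix multiplication takes time $O(d^\omega)$, with $2<\omega<2.38$.

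### 3.2 Our Algorithms

The first data structure supports one operation.

**Theorem 3.2 (Informal version of Theorem 7.1).** For an affine function $h$ and $\eta>0$, the call $\mathrm{Push}(h,\eta)$ adds $\eta' h$ to an affine function $s$ that starts at $1$ and stays positive on $\mathcal B$. Either $\eta'=\eta$, or $\eta'<\eta$ and the call returns a vertex with $h(a_j)<0$. Any $N$ adaptive calls take time $\widetilde O((n+N)d)$.

We use it to test a guess $\ell$ for $f^*$.

> **Algorithm 1 (Frank-Wolfe at level $\ell$).** Set $w_0=a_1$. For $t=0,\dots,\lceil8\kappa\rceil-1$:
> 1. Let $h_t(x)=f(w_t)+\langle\nabla f(w_t),x-w_t\rangle-\ell$, and call $\mathrm{Push}(h_t,4/\epsilon)$.
> 2. If no vertex is returned, report "$f^*>\ell-\epsilon/4$" and stop.
> 3. Otherwise, with the returned vertex $a_j$, set $w_{t+1}=w_t+\frac2{t+2}(a_j-w_t)$.
>
> Return the last iterate.

The second data structure tracks implicit weights $p_{t,j}=\pi(\langle a_j,\xi_t\rangle)$, for a fixed increasing function $\pi$.

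**Theorem 3.3 (Informal version of Theorem 8.1).** Over $B$ steps, all weights can be maintained within a factor of two in time $\widetilde O(d(n+B+n\mathcal M))$. Here $\mathcal M$ is the sum of their Bregman movements over all dyadic time windows.

Algorithm 2 in Section 9.1 is an accelerated method with $\mathcal M=\widetilde O(1)$. Algorithm 3 in Section 9.3 combines $\mathrm{Push}$ with two cutting-plane processes.

## 4 Convergence and Runtime Analysis

| Reference | Iterations | Cost per iteration, besides $\mathcal T_f$ | Additive cost |
|---|---|---|---|
| [Jag13] | $\kappa$ | $nd$ | none |
| [SSX21] | $\kappa$ | $dn^\rho$ | $d^2n^{1+o(1)}$ |
| [SXYZ22], Choice 1 | $\kappa$ | $d+n^\rho$ | $nd^{\omega-1}+dn^{1+o(1)}$ |
| [SXYZ22], Choice 2 | $\kappa$ | $r^{-2}(d+n)$ | $r^{-2}nd$ |
| [Nes05] | $\sqrt\kappa$ | $nd$ | none |
| [JLSW20] with [BLL+21] | $d$ | $nd+d^{2.5}$ | none |
| **Theorem 4.1, Choice 1** | $\kappa$ | $d$ | $nd$ |
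| **Theorem 4.1, Choice 2** | $\sqrt\kappa$ | $d\sqrt{\min\{n,\kappa\}}$ | $nd$ |
| **Theorem 4.1, Choice 3** | $d$ | $d^\omega$ | $nd$ |

*Table 1. Bounds for Problem 3.1, without logarithmic factors and with the search approximation ratio held constant. Our costs per iteration are amortized.*

**Theorem 4.1 (Main result).** Problem 3.1 can be solved in each of the following ways.

- **Choice 1.** Use $O(\kappa\log(2+GD_{\max}/\epsilon))$ evaluations of $(f,\nabla f)$ and $\widetilde O(nd+d\kappa)$ further time. The output combines $O(\kappa)$ vertices.
- **Choice 2.** Use $\widetilde O(\sqrt\kappa)$ evaluations of $\nabla f$ and $\widetilde O(nd+d\sqrt{\kappa\min\{n,\kappa\}})$ further time.
- **Choice 3.** Use $\widetilde O(d)$ evaluations of $f$ and a subgradient, and $\widetilde O(nd+d^{\omega+1})$ further time. Smoothness is not needed.

The space is $\widetilde O(nd)$, plus $\widetilde O(d^2)$ in Choice 3. The notation $\widetilde O$ hides polylogarithmic factors in $n$ and $d$, in $\kappa$ for Choices 1 and 2, and in $GD_{\max}/\epsilon$ for Choices 1 and 3.

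**Corollary 4.2.** If $n\ge\kappa$, the total time is $\widetilde O(nd+\sqrt\kappa\,\mathcal T_f)$. If $n\ge d^\omega$, it is $\widetilde O(nd+\min\{\sqrt\kappa,d\}\mathcal T_f)$ for every $\epsilon$.

For the second statement, use Choice 2 when $\kappa\le d^2$ and Choice 3 otherwise.

The term $nd$ is necessary for inputs stored as arrays. Let $f(w)=-\sum_iw_i$ and $\epsilon=1/2$, and let all input entries be zero except for a single $1$. Any solver must locate that entry.

### 4.1 Proof of Theorem 4.1

Choice 2 is proved in Section 9.2. The other two choices use a common reduction.

A *level test* for $\ell$ either returns $w\in\mathcal B$ with $f(w)\le\ell+\epsilon/4$, or correctly reports $f^*>\ell-\epsilon/4$. Bisect the interval $[f(a_1)-GD_{\max},f(a_1)]$ with such tests. The current interval $[\ell_-,\ell_+]$ always satisfies $f^*\ge\ell_--\epsilon/4$, and we always know a feasible point of value at most $\ell_++\epsilon/4$. After $O(\log(2+GD_{\max}/\epsilon))$ tests its length is at most $\epsilon/2$, and that point solves the problem. Section 9.3 gives the level test for Choice 3.

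**Convergence of Choice 1.** We check that Algorithm 1 is a level test. Let $w^*\in\mathcal B$ be optimal. Convexity gives $h_t(w^*)\le f^*-\ell$. If a call returns no vertex, the durations $\eta'_t$ sum to at least $4/\epsilon$. Then
$$0<s(w^*)\le1+(f^*-\ell)\sum_t\eta_t'$$
shows that the report is correct.

Otherwise every returned vertex satisfies $\langle\nabla f(w_t),a_j-w_t\rangle<-e_t$, where $e_t=f(w_t)-\ell$. By smoothness,
$$e_{t+1}\le\Big(1-\frac2{t+2}\Big)e_t+\frac{2\beta D_{\max}^2}{(t+2)^2}.$$
Induction gives $e_t\le2\beta D_{\max}^2/(t+2)$ for $t\ge1$. The last iterate therefore has $e_t\le\epsilon/4$.

**Running time and space.** We have $|h_t(a_j)|\le2GD_{\max}$. Apply Theorem 7.1 with $N=O(\kappa)$ and $W=O(1+\kappa GD_{\max}/\epsilon)$, and take a union bound over the tests. Each test costs $\widetilde O((n+\kappa)d)$ time and $\widetilde O(nd)$ space. ∎

## 5 Conclusion

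The vertex set contributes one additive, nearly linear term to the running time of Frank-Wolfe and of a cutting-plane method. The same holds for an accelerated method when $\kappa\le n$. We do not claim that the oracle counts are optimal for every polytope, and we have not analyzed bit complexity. It remains open whether $nd$ can be replaced by the number of nonzero input entries.

## 6 Preliminary

### 6.1 Notations

In Sections 8 and 9 we translate and scale so that $\|a_j\|\le1$. Let $A$ be the matrix with columns $a_j$, and let $|p|=\sum_jp_j$ for $p\ge0$. We write $\|x\|_H^2=x^\top Hx$.

A *window of level $k$* is an interval $[i2^k,(i+1)2^k]$. Every integer subinterval of $[0,2^{J-1}]$ is a concatenation of at most $2J$ windows. If its left endpoint is a multiple of a power of two that is at least its length, then $J$ windows suffice.

### 6.2 Sketch Trees

Fix $k\in\{1,2\}$ and coefficients $c_j\ge0$. For a node $I$ of a balanced binary tree with leaves $[n]$, put
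$$X_I(v)=\sum_{j\in I}|c_j\langle a_j,v\rangle|^k.$$

**Lemma 6.1.** Let $m=O(\gamma^{-2}\log(1/\delta))$. There is a structure, built in time and space $O(mnd)$, that changes one coefficient in time $O(md\log n)$ and estimates $X_I(v)$ in time $O(md)$. If $c$ and $v$ are independent of its randomness, the estimate is within a factor $1\pm\gamma$ with probability $1-\delta$.

*Proof.* Draw $z_j\in\mathbb R^m$ with independent entries, Cauchy for $k=1$ and Gaussian for $k=2$. Store $\sum_{j\in I}c_jz_ja_j^\top$ at node $I$. Its product with $v$ has independent entries, each distributed as $X_I(v)^{1/k}$ times a standard variable. For $k=1$, use their median absolute value [Ind06]. For $k=2$, use their mean square. ∎

### 6.3 The Regularizer

Define
$$\pi(u)=\begin{cases}e^u/n,&u\ge0,\\ 1/(n(1-u)),&u\le0,\end{cases}\qquad \mathrm{sc}(u)=1+\max\{0,-u\}.$$
The function $\mathrm{sc}$ is 1-Lipschitz, and $(\ln\pi)'=1/\mathrm{sc}$. We apply $\pi$ to vectors coordinatewise. For $p>0$ let
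$$R(p)=\sum_j\varphi(p_j),\qquad\varphi(x)=\int_{1/n}^x\pi^{-1}\ge0.$$
Thus $\nabla R(\pi(u))=u$ and $\varphi''(x)=\max\{1/x,\,1/(nx^2)\}$. Write
$$D_R(q\|p)=R(q)-R(p)-\langle\nabla R(p),q-p\rangle,\qquad \mathrm{hel}(p,q)=\|\sqrt p-\sqrt q\|_2.$$

**Lemma 6.2.**

1. $\mathrm{hel}(p,q)^2\le D_R(q\|p)$, and $\|p-q\|_1\le(\sqrt{|p|}+\sqrt{|q|})\,\mathrm{hel}(p,q)$.
2. $\sum_j\min\{1,(u_j'-u_j)^2/\mathrm{sc}(u_j)^2\}\le7n\,D_R(\pi(u')\|\pi(u))$.
3. If $|q|=1$ and $q_j\ge\vartheta/n$ for all $j$, then $R(q)\le\ln(n/\vartheta)$.
4. The function $u\mapsto D_R(q\|\pi(u))$ is convex.

*Proof.* (1) Since $\varphi''\ge1/x$, coordinate $j$ contributes at least $q_j\ln(q_j/p_j)-q_j+p_j\ge(\sqrt{q_j}-\sqrt{p_j})^2$. The second claim is Cauchy–Schwarz.

(2) Let $v=\ln(\pi(u_j')/\pi(u_j))$. Since $\varphi''\ge1/(nx^2)$, coordinate $j$ contributes at least $(e^v-1-v)/n\ge\min\{1,v^2\}/(3n)$. As $\mathrm{sc}$ is 1-Lipschitz, $|v|\ge\ln(1+|u_j'-u_j|/\mathrm{sc}(u_j))$. Now use $\ln(1+x)\ge\min\{1,x\}\ln2$.

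(3) We have $\varphi(x)\le x\ln n$ on $[1/n,1]$, and $\varphi(x)\le\frac1n\ln\frac1{nx}$ below $1/n$.

(4) The function is separable, with increasing partial derivatives $\pi(u_j)-q_j$. ∎

### 6.4 Cutting Planes

**Theorem 6.3 ([Vai96]).** Let a convex set $\mathcal K\subseteq[-R_0,R_0]^k$ be given by a separation oracle, and let $0<r_0<R_0/2$. A deterministic algorithm either finds a point of $\mathcal K$ or correctly reports that $\mathcal K$ contains no ball of radius $r_0$. It uses $O(k\log(kR_0/r_0))$ oracle calls and $k^{\omega+1}\mathrm{polylog}(kR_0/r_0)$ further time.

Consider a bounded polytope $\{w:b_i(w)>0\text{ for all }i\}$, where $b_i$ is affine with gradient $g_i$. Put
$$H(w)=\sum_i\frac{g_ig_i^\top}{b_i(w)^2},\qquad\sigma_i(w)=\frac{g_i^\top H(w)^{-1}g_i}{b_i(w)^2}\in[0,1].$$

**Lemma 6.4 ([Vai96, Ans97]).** The function $\frac12\ln\det H(w)$ has gradient $-\sum_i\sigma_ig_i/b_i$. Its Hessian lies between $\sum_i\sigma_ig_ig_i^\top/b_i^2$ and three times that matrix.

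## 7 Clock Data Structure

### 7.1 Algorithm

We store the coefficients of an affine function $s$ and numbers $\bar s_j$. Initially $s\equiv1$ and $\bar s_j=1$. Write $s_j=s(a_j)$, and let $\Gamma$ be a parameter.

> **$\mathrm{Push}(h,\eta)$.** For at most $\eta$ units of continuous time, let $s$ evolve by $\dot s=h$. Meanwhile, vertex $j$ rings at rate $\Gamma|h(a_j)|/\bar s_j$. When it rings, set $\bar s_j\leftarrow s_j$. If moreover $h(a_j)<0$, end the call and return $j$. The call also returns the elapsed time $\eta'$.

### 7.2 Main Result

**Theorem 7.1.** Consider at most $N$ adaptive calls $\mathrm{Push}(h_t,\eta_t)$ with $\sum_t\eta_t\max_j|h_t(a_j)|\le W$, where $W\ge1$. With probability $1-\delta$, the function $s=1+\sum_t\eta_t'h_t$ is positive on $\mathcal B$ after every call, the total time is $\widetilde O((n+N)d)$, and the space is $\widetilde O(nd)$. The hidden factors are polylogarithmic in $nNW/\delta$.

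*Proof.* Take $\Gamma$ to be a large constant times $\ln(nNW/\delta)$, and set
$$Z=\lceil8N+2\Gamma n\ln(1+W)+7\ln(4/\delta)\rceil+1.$$
Place the calls on one time axis. Stop the process if some $|s_j-\bar s_j|$ reaches $\bar s_j/2$, or if the $Z$-th ring occurs. Until then all $s_j$ are positive, so $s>0$ on $\mathcal B$. We show that both stops are unlikely.

**Accuracy of the stored values.** Generate the rings as follows. Initially, and after each of its rings, vertex $j$ draws a fresh exponential variable of mean one. It rings when $\Gamma\int|h(a_j)|/\bar s_j$, measured from the draw, reaches this variable. For $|s_j-\bar s_j|$ to reach $\bar s_j/2$, the variable must be at least $\Gamma/2$. At most $n+Z$ variables are drawn, so this has probability at most $(n+Z)e^{-\Gamma/2}\le\delta/4$.

**Number of rings.** Let $N^+$ and $N^-$ count the rings with $h(a_j)>0$ and $h(a_j)<0$, respectively. Each ring of the second kind ends a call, so $N^-\le N$. The two counts have compensators $\Gamma P^+$ and $\Gamma P^-$, where
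$$P^\pm=\sum_j\int\frac{\max\{0,\pm h(a_j)\}}{\bar s_j}.$$
Since $\bar s_j/2\le s_j\le3\bar s_j/2$ and $s_j\le1+W$,
$$n\ln(1+W)\ge\sum_j\ln s_j=\sum_j\int\frac{h(a_j)}{s_j}\ge\frac23P^+-2P^-.\tag{1}$$
The process
$$(7/6)^{N^+}(1/2)^{N^-}\exp(-\Gamma P^+/6+\Gamma P^-/2)$$
is a nonnegative local martingale starting at $1$. With probability $1-\delta/4$ it never exceeds $4/\delta$. On that event, (1) gives
$$N^+\ln(7/6)\le N+\tfrac14\Gamma n\ln(1+W)+\ln(4/\delta).$$
Hence $N^++N^-<Z$.

**Simulation of the clocks.** Apply Lemma 6.1 to the vectors $(a_j,1)$, with $k=1$, $c_j=1/\bar s_j$ and $\gamma=1/(10\lceil\log_2n\rceil)$. Put $X_j=|h(a_j)|/\bar s_j$ and $X=\sum_jX_j$, and let $\widehat X$ be the estimate at the root.

Generate proposals at rate $4\Gamma\widehat X$. For each proposal, descend the tree, choosing children in proportion to their estimates. We obtain a leaf $j$ together with the probability $q_j$ of reaching it. If all estimates are accurate, then $q_j\ge X_j/(2X)$.

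Accept the proposal with probability $X_j/(4\widehat Xq_j)\le1$. The accepted proposals at $j$ then have rate exactly $\Gamma X_j$, and each proposal is accepted with probability at least $1/5$. With probability $1-\delta/4$ there are $O(Z)$ proposals. Each costs $\widetilde O(d)$, including the computation of $s_j$ and the update of $c_j$.

**Adaptivity.** Fix the sketch. From any state with accurate estimates, the simulation has exactly the transition law of Section 7.1. We can therefore couple it with an ideal run, independent of the sketch, so that they agree until an estimate is inaccurate. The ideal run visits at most $Z+N$ pairs $(h,\bar s)$. A union bound over these pairs and the tree nodes makes all its estimates accurate with probability $1-\delta/4$. ∎

## 8 Lazy Weight Data Structure

### 8.1 Algorithm

Vectors $\xi_0,\dots,\xi_B$ arrive in order, where $B=2^{J-1}$. Put $u_t=A^\top\xi_t$, $p_t=\pi(u_t)$ and $\gamma=1/(8J)$. Each index $j$ has a last refresh time $\tau_j$, initially $0$. It stores $\bar u_j=u_{\tau_j,j}$ and $\bar p_j=\pi(\bar u_j)$.

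> **Refresh rule.** At time $t$, refresh $j$ exactly when some window $[t',t]$ with $t'\ge\tau_j$ has $|u_{t,j}-u_{t',j}|>\gamma\,\mathrm{sc}(\bar u_j)$.

### 8.2 Main Result

**Theorem 8.1.** The refresh rule ensures $p_t/2\le\bar p\le2p_t$ after every time $t$. With probability $1-\delta$, it can be implemented in total time $\widetilde O(d(n+B+n\mathcal M))$ and space $\widetilde O(nd)$, where
$$\mathcal M=\sum_{\text{windows }[t',t]}D_R(p_t\|p_{t'}).$$
The inputs may depend on earlier values of $\bar p$. Sampling in proportion to $\bar p$ takes time $O(\log n)$.

*Proof.* **Accuracy.** The interval $[\tau_j,t]$ splits into at most $2J$ windows, none of which triggered a refresh. Thus
$$|u_{t,j}-\bar u_j|\le\mathrm{sc}(\bar u_j)/4.\tag{2}$$
Between these two values, $\mathrm{sc}\ge\frac34\mathrm{sc}(\bar u_j)$. Hence $|\ln(p_{t,j}/\bar p_j)|\le1/3$. A tree of partial sums supports sampling.

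**Implementation.** For each level, keep a sketch tree with $k=2$ and relative error $1/2$. Set $c_j=1/\mathrm{sc}(\bar u_j)$ if $\tau_j$ is at most the start of that level's current window, and $c_j=0$ otherwise. A refresh causes at most two coefficient changes per level: one immediately, and one when the next window starts.

When a window $[t',t]$ ends, search its tree with $v=\xi_t-\xi_{t'}$. Expand a node if its estimate exceeds $\gamma^2/2$, and test the leaves exactly. If the estimates are accurate, this finds every index required by the rule.

**Running time.** Let $x_j=c_j\langle a_j,v\rangle$. Every expanded node $I$ has $\sum_{j\in I}\min\{1,x_j^2\}\ge\gamma^2/4$. If $c_j\ne0$, then (2) at time $t'$ gives $\mathrm{sc}(u_{t',j})\le\frac54\mathrm{sc}(\bar u_j)$. By Lemma 6.2(2),
$$\sum_j\min\{1,x_j^2\}\le14n\,D_R(p_t\|p_{t'}).$$
So the number of expanded nodes at each depth, and the number of refreshes, are $O(\gamma^{-2}nD_R(p_t\|p_{t'}))$. Each costs $\widetilde O(d)$. Summing over the fewer than $2B$ windows gives the time bound.

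**Adaptivity.** A run that follows the rule exactly is independent of the sketches. A union bound makes all $O(nB)$ estimates along that run accurate, and then the implementation coincides with it. ∎

## 9 Algorithms and Convergence Analysis

### 9.1 An Accelerated Method with Small Movement

Let $F$ be convex and 1-smooth, and let $0<\lambda\le1$. Suppose $p^*>0$ minimizes $F(Ap)+\lambda R(p)$, with no constraint on $|p|$. Write $x^*=Ap^*$, $g^*=\nabla F(x^*)$ and $u^*=\nabla R(p^*)$, so that $A^\top g^*+\lambda u^*=0$. Define
$$\mathcal E(x)=F(x)-F(x^*)-\langle g^*,x-x^*\rangle,$$
$$V(x,\xi)=\mathcal E(x)+\lambda D_R(p^*\|\pi(A^\top\xi)).$$
Both are nonnegative and convex.

Given $L\ge1$ and $\delta\in(0,1/2]$, set
$$M=24J^2L/\delta,\qquad\theta=\sqrt{\lambda/(84MJ)},\qquad K=2^{J-1},$$
where $J$ is the least positive integer with $\theta K\ge4J/\delta$. Let $B$ be the largest power of two not exceeding $\min\{K,\sqrt n\}$. Let $I_t=\{t-2^k:2^k\text{ divides }t\}$ be the starts of the windows ending at $t$. As before, $p_t=\pi(A^\top\xi_t)$.

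> **Algorithm 2 (One epoch).** Given $(x_0,\xi_0)$, compute $p_0$ and $w_0=Ap_0$, and start the weight structure. For $t=1,\dots,K$:
> 1. Compute $g_t=\nabla F((1-\theta)x_{t-1}+\theta w_{t-1})$.
> 2. Set $\xi_t=\big(\sum_{t'\in I_t}\xi_{t'}-\theta g_t/\lambda\big)/(|I_t|+\theta)$.
> 3. Let $c=B\lfloor t/B\rfloor$. If $c=t$, compute $p_t$ and $w_t=Ap_t$ exactly, and restart the weight structure. Otherwise pass $\xi_t$ to it, draw $B$ independent indices $j$ with probabilities $q_j\propto\bar p_j+p_{c,j}$, and set $w_t=w_c+\frac1B\sum_{\text{draws}}\frac{p_{t,j}-p_{c,j}}{q_j}a_j$.
> 4. Set $x_t=(1-\theta)x_{t-1}+\theta w_t$.
>
> Return $\big(\frac1K\sum_tx_{t-1},\ \frac1K\sum_t\xi_t\big)$.

**Lemma 9.1.** Suppose $|p^*|\le L$ and $V(x_0,\xi_0)\le\bar V\le\lambda L$. With probability $1-\delta$, the output satisfies $V\le\bar V/2$. If $L$ and $1/\delta$ are polylogarithmic, the epoch uses $K=\widetilde O(\lambda^{-1/2})$ gradients and $\widetilde O(nd+dK\min\{K,\sqrt n\})$ further time.

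*Proof.* Step 2 says that $p_t$ minimizes
$$\theta\big(\langle g_t,Ap\rangle+\lambda R(p)\big)+\lambda\sum_{t'\in I_t}D_R(p\|p_{t'}).\tag{3}$$
We first analyze a modified process that minimizes (3) subject to $|p|\le M$. It sets $u_t=\nabla R(p_t)$, follows the refresh rule exactly, and averages the $u_t$ in its output. Note that $|p_0|\le4L$ by Lemma 6.2(1). Let $\mathcal M$ be the movement over all windows in $[0,K]$.

**One step.** Let $y_t$ be the point at which $g_t$ is evaluated, so that $x_t-y_t=\theta(w_t-w_{t-1})$. Apply smoothness of $\mathcal E$ at $y_t$, and then convexity at $x_{t-1}$ and at $x^*$. This gives
$$\mathcal E(x_t)\le(1-\theta)\mathcal E(x_{t-1})+\theta\langle g_t-g^*,w_t-x^*\rangle+\tfrac{\theta^2}2\|w_t-w_{t-1}\|^2.\tag{4}$$
Test the optimality condition of (3) against $p^*$, and subtract $A^\top g^*+\lambda u^*=0$. The three-point identity and $\langle u_t-u^*,p_t-p^*\rangle\ge D_R(p^*\|p_t)$ give
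$$\begin{aligned}\theta\langle g_t-g^*,Ap_t-x^*\rangle\le{}&-\theta\lambda D_R(p^*\|p_t)\\&+\lambda\sum_{t'\in I_t}\big[D_R(p^*\|p_{t'})-D_R(p^*\|p_t)-D_R(p_t\|p_{t'})\big].\end{aligned}\tag{5}$$
The error $e_t=w_t-Ap_t$ has mean zero given the past and $g_t$. The windows of each level tile $[0,K]$, so the first two terms in the bracket telescope, level by level. Sum (4) and (5) over $t$, take expectations, and use Lemma 6.2(4):
$$\theta K\,\mathbb EV_{\rm out}+\lambda\,\mathbb E\mathcal M\le J\bar V+\tfrac{\theta^2}2\sum_t\mathbb E\|w_t-w_{t-1}\|^2.\tag{6}$$

**Variance.** We have $q_j\ge(p_{t,j}+p_{c,j})/(6M)$. The conditional second moment of $e_t$ is therefore at most
$$\frac{6M}B\sum_j\frac{(p_{t,j}-p_{c,j})^2}{p_{t,j}+p_{c,j}}\le\frac{12M}B\,\mathrm{hel}(p_t,p_c)^2.$$
The interval $[c,t]$ splits into at most $J$ windows inside the block $[c,c+B]$. By the triangle inequality and Lemma 6.2(1), $\mathrm{hel}(p_t,p_c)^2$ is at most $J$ times the movement inside that block. Hence $\sum_t\mathbb E\|e_t\|^2\le12MJ\,\mathbb E\mathcal M$.

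Lemma 6.2(1) also gives $\sum_t\|A(p_t-p_{t-1})\|^2\le4M\mathcal M$. Together these yield
$$\sum_t\mathbb E\|w_t-w_{t-1}\|^2\le84MJ\,\mathbb E\mathcal M.$$
By the choice of $\theta$, inequality (6) becomes
$$\theta K\,\mathbb EV_{\rm out}+\tfrac\lambda2\,\mathbb E\mathcal M\le J\bar V.$$
By Markov's inequality, with probability $1-3\delta/4$ we have both $V_{\rm out}\le\bar V/2$ and $\mathcal M\le8JL/\delta$.

**Removing the modification.** On this event, for every $t$,
$$\sqrt{|p_t|}\le\sqrt{|p^*|}+\mathrm{hel}(p^*,p_0)+\sqrt{J\mathcal M}\le2\sqrt L+\sqrt{8J^2L/\delta}<\sqrt M.$$
The constraint is never active. So the modified process coincides with Algorithm 2 run on the same random draws. We allow probability $\delta/4$ for a failure of the weight structure.

**Running time.** The $K/B$ blocks cost $\widetilde O(ndK/B+nd\mathcal M)$ by Theorem 8.1, and the samples cost $\widetilde O(dKB)$. The choice of $B$ gives the claimed bound. Only the current window start of each level needs to be stored. ∎

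### 9.2 Proof of Choice 2

Scale $f$ to be 1-smooth. It suffices to reach error $1/\kappa$.

**Removing irrelevant points.** Compute all values $\langle\nabla f(0),a_j\rangle$. Replace every point whose value exceeds the minimum by more than $2$ with a copy of a minimizing point. The points that support an optimum $w^*$ minimize $\langle\nabla f(w^*),\cdot\rangle$ over $S$, and $\|\nabla f(w^*)-\nabla f(0)\|\le1$. They are therefore kept, and $f^*$ is unchanged. For $w,w'$ in the new hull,
$$|\langle\nabla f(0),w-w'\rangle|\le2,\qquad f(w)-f(w')\le3.\tag{7}$$

**One phase.** Suppose $o\in\mathcal B$ has gap $\Delta_0=f(o)-f^*\le\Delta$, for a known $\Delta\le3$. We find a point with gap at most $\Delta/2$. For $p\ge0$ define
$$\Phi(p)=f\Big(o+\sum_jp_j(a_j-o)\Big)-f(o)+\frac\Delta4|p|^2,$$
$$o(p)=o+\frac{\sum_jp_j(a_j-o)}{\max\{1,|p|\}}\in\mathcal B.$$
By convexity,
$$f(o(p))-f(o)\le\frac{\Phi(p)-\Delta|p|^2/4}{\max\{1,|p|\}}.\tag{8}$$
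The left side is at least $-\Delta$, so
$$\Phi(p)\ge\Delta\big(|p|^2/4-\max\{1,|p|\}\big)\ge-\Delta.\tag{9}$$

We apply Section 9.1 to the vectors $\tilde a_j=(a_j-o,1)/3$ and the function
$$F(x,z)=\tfrac1{18}\big(f(o+3x)-f(o)\big)+\tfrac\Delta8z^2.$$
These vectors have norm at most one, $F$ is convex and 1-smooth, and $18F(\tilde Ap)=\Phi(p)$. Take $L_0=\ln(48n/\Delta)$ and $\lambda=\Delta/(288L_0)$. The minimizer $p^*$ exists by (9), because $R$ diverges at the boundary and at infinity.

Mix an optimal probability vector with the uniform vector, giving the latter weight $\Delta/48$. Comparing $p^*$ with this mixture, using (7) and Lemma 6.2(3), yields
$$\Phi(p^*)+18\lambda R(p^*)\le-\Delta_0+\tfrac\Delta{16}+\tfrac\Delta4+\tfrac\Delta{16}=-\Delta_0+\tfrac38\Delta.\tag{10}$$
With (9), this gives $|p^*|\le5$ and $R(p^*)\le22L_0$.

Start at $x_0=0$ and $\xi_0=0$. Then $p_0$ is uniform and $D_R(p^*\|p_0)=R(p^*)$. Since $-u\pi(u)\le1/n$, we have $\langle g^*,x^*\rangle=-\lambda\langle u^*,p^*\rangle\le\lambda$. Therefore
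$$V(0,0)\le\Delta/18+\lambda+22L_0\lambda\le39L_0\lambda.$$
Lemma 9.1 applies with $L=39L_0$. For any small constant $c_1$, after $O(\log(3L/\Delta))$ successful epochs we obtain $p$ with $D_R(p^*\|p)\le(c_1\Delta)^2$. Thus $\|p-p^*\|_1=O(c_1\Delta)$.

By (7) and smoothness, the partial derivatives of $\Phi$ are $O(1)$ on $\{|p|\le6\}$. For small $c_1$, inequality (10) now gives $\Phi(p)\le-\Delta_0+\Delta/2$. Substituting into (8) and using $\Delta_0\le\Delta$,
$$f(o(p))-f^*\le\Delta-\Delta\,\frac{1/2+|p|^2/4}{\max\{1,|p|\}}\le\frac\Delta2.$$

**All phases.** Start at any vertex with $\Delta=3$, and stop when $\Delta\le1/(2\kappa)$. There are $O(\log^2(n\kappa))$ epochs in total, each with $\lambda^{-1}=\widetilde O(\kappa)$. With inverse polylogarithmic $\delta$, all of them succeed with probability at least $1/2$.

Repeat $O(\log n)$ times, aborting any run that exceeds its time bound. Merge the resulting points one at a time by minimizing $f$ on the segment between them. By (7), directional derivatives along such a segment are $O(1)$. Bisection on their sign therefore reaches error $1/(n\kappa)^2$ with $O(\log(n\kappa))$ gradients. The merged point solves Problem 3.1, and Lemma 9.1 gives the stated cost. ∎

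### 9.3 Proof of Choice 3

Scale $f$ to be 1-Lipschitz on the ball of radius $2$. Let $\varepsilon$ be the smaller of $1/10$ and one twentieth of the scaled target error. We construct a level test for $\ell$. Put
$$C=\{w:\|w\|\le2,\ f(w)\le\ell\}.$$
One oracle call either confirms that a point is in $C$ or separates it from $C$. If it gives a zero subgradient at a value above $\ell$, we report $f^*>\ell$.

An outer cutting-plane process searches for an affine function separating $\mathcal B$ from $C$. An inner process refutes each candidate. The inner process localizes $C$ with a barrier that is tilted by the function $s$ of the clock structure.

**The inner potential.** Let $c_0$ be a large integer constant, and put $\alpha=(c_0\lceil\ln(d/\varepsilon)\rceil)^{-2}$ and $U=4\sqrt d+1000$. Maintain a polytope $\{b_i>0\}$ with unit normals, initially $(-2,2)^d$. Define
$$\mathcal V=\tfrac12\ln\det H+\alpha\sum_i\ln(U/b_i),\qquad\Psi=\mathcal V-s,\qquad\Psi^*=\min\Psi.$$
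For a point $\hat w$, write $H=H(\hat w)$ and $Q=\sum_i(\sigma_i+\alpha)g_ig_i^\top/b_i^2$, evaluated at $\hat w$. Then $\alpha H\preceq Q\preceq2H$. Let
$$\mathcal O=\{\hat w+v:\|v\|_Q\le\alpha^{1/4}/20\}.$$

**Lemma 9.2.** Let $\Psi$ be $\mathcal V$ plus any affine function. On $\mathcal O$, every slack is within a factor $1\pm1/20$ of its value at $\hat w$, and $Q/2\preceq\nabla^2\Psi\preceq7H$. If also $\|\nabla\Psi(\hat w)\|_{H^{-1}}\le\alpha/200$, then:

1. $\Psi\ge\Psi^*+\sqrt\alpha/3000$ outside $\mathcal O$.
2. The minimizer is within $H$-distance $1/50$ of $\hat w$.
3. $\Psi(\hat w)\le\Psi^*+1$.

*Proof.* Let $x_i=\langle g_i,v\rangle/b_i(\hat w)$. Cauchy–Schwarz gives $x_i^2\le\sigma_i\|v\|_H^2$, and also $\sigma_ix_i^2\le\|v\|_Q^2$. Hence $x_i^4\le\|v\|_Q^4/\alpha$, which proves the claim on slacks. On $\mathcal O$, each $\sigma_i$ thus changes by a factor of at most $(21/19)^2$, and Lemma 6.4 gives the Hessian bounds.

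Under the gradient assumption, on $\mathcal O$ we get
$$\Psi(\hat w+v)-\Psi(\hat w)\ge-\tfrac{\sqrt\alpha}{200}\|v\|_Q+\tfrac14\|v\|_Q^2.$$
On the boundary of $\mathcal O$, the right side is at least $\sqrt\alpha/3000$. Convexity gives (1). The right side is nonpositive only if $\|v\|_Q\le\sqrt\alpha/50$, which gives (2). Its minimum is at least $-1$, which gives (3). ∎

Call $\hat w$ *centered* if $\|\nabla\Psi(\hat w)\|_{H^{-1}}\le\alpha/1000$. Initially $\hat w=0$ is centered, and $\Psi^*\ge-2d$.

If $\hat w$ is not centered, a step of $H$-length $\alpha/7000$ in the direction $-H^{-1}\nabla\Psi$ lowers $\Psi$ by $\Omega(\alpha^2)$, by Lemma 9.2. So any point with $\Psi(\hat w)\le\Psi^*+2$ can be centered in $O(\alpha^{-2})$ steps. With $\widetilde O(d)$ constraints, each step costs $\widetilde O(d^\omega)$.

> **Algorithm 3 (Refuting $h(x)=\langle y,x\rangle+z$).** Repeat the following.
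> 1. Center $\hat w$, and let $w'$ maximize $h$ over $\{w:\|w-\hat w\|_H\le1\}$.
> 2. If $h(w')<-\varepsilon$, call $\mathrm{Push}(h,\eta)$ with $\eta=\alpha/(500\max\{\|y\|_{H^{-1}},\varepsilon\})$. If it returns a vertex, return that vertex.
> 3. If $h(w')\ge-\varepsilon$ and $w'\in C$, return $w'$.
> 4. If $h(w')\ge-\varepsilon$ and $w'\notin C$, take a unit vector $g$ with $\langle g,w-w'\rangle\ge0$ on $C$. Add the constraint $b(w)=\langle g,w-\hat w\rangle+500\|g\|_{H^{-1}}$.
>
> The state is kept between invocations. Once there have been $d/\alpha$ added constraints, or $d/\alpha^2$ pushes that return no vertex, end the test and report $f^*>\ell-\varepsilon$.

**Lemma 9.3.** The value $\Psi^*$ never decreases. A push that returns no vertex raises it by at least $\alpha/1000$, and an added constraint raises it by $\Omega(\sqrt\alpha)$. After every operation, $\Psi(\hat w)\le\Psi^*+2$. If $s>0$ on $\mathcal B$, the report is correct.

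*Proof.* **Pushes.** A push replaces $\Psi$ by $\Psi-\eta'h$. The gradient norm at $\hat w$ stays below $\alpha/1000+\alpha/500$, so Lemma 9.2 applies to the new function. In particular, the gap at $\hat w$ is at most $1$.

Since $h(\hat w)+\|y\|_{H^{-1}}=h(w')<-\varepsilon$, Lemma 9.2(2) shows that $h\le-\varepsilon-\frac12\|y\|_{H^{-1}}$ at the new minimizer. Thus $\Psi^*$ rises by at least $\eta'(\varepsilon+\frac12\|y\|_{H^{-1}})$. For $\eta'=\eta$ this is at least $\alpha/1000$.

**Constraints.** Since $\|w'-\hat w\|_H\le1$, the new function $b$ is nonnegative on $C$. The box constraints give $H\succeq I/4$, so $b\le U$ on the box. On the new polytope, $\Psi$ increases by
$$\tfrac12\ln\Big(1+\frac{\|g\|^2_{H(w)^{-1}}}{b(w)^2}\Big)+\alpha\ln\frac U{b(w)}\ge0.\tag{11}$$
On $\mathcal O$ we have $\|g\|^2_{H(w)^{-1}}\ge0.9\|g\|^2_{H^{-1}}$ and $b(w)\le501\alpha^{-1/4}\|g\|_{H^{-1}}$. So (11) is $\Omega(\sqrt\alpha)$ there. Outside $\mathcal O$, use Lemma 9.2(1).

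To bound the new gap, drop the first term of (11) and linearize the second at $\hat w$. This gives a lower bound on the new $\Psi$ that equals the old $\mathcal V$ plus an affine function. Its gradient norm at $\hat w$ is at most $\alpha/1000+\alpha/500$, so Lemma 9.2(3) applies to it. The dropped term is below $1$ at $\hat w$. The new gap is therefore at most $2$.

**The report.** Suppose $f^*\le\ell-\varepsilon$, and let $w^*\in\mathcal B$ be optimal. The ball of radius $\varepsilon$ about $w^*$ lies in $C$, so every slack at $w^*$ is at least $\varepsilon$. There are $m\le3d/\alpha$ constraints, and $s(w^*)>0$. Hence
$$\Psi^*\le\mathcal V(w^*)\le\tfrac d2\ln(m/\varepsilon^2)+3d\ln(U/\varepsilon)=O\big(d\ln(c_0d/\varepsilon)\big).$$
Reaching either limit in Algorithm 3 would raise $\Psi^*$ by $\Omega(d/\sqrt\alpha)=\Omega(c_0d\ln(d/\varepsilon))$. For large $c_0$ this is a contradiction. ∎

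**The outer process.** Run Theorem 6.3 with radius $\varepsilon/3$ on
$$\mathcal K=\{(y,z):\ \|y\|\le2,\ |z|\le4,\ h\ge0\text{ on }S,\ h\le-2\varepsilon\text{ on }C\},$$
where $h(x)=\langle y,x\rangle+z$. A query that violates a norm bound is separated directly. For any other query, Algorithm 3 returns a vertex with $h<0$ or a point of $C$ with $h\ge-\varepsilon$. Either one gives a violated linear constraint.

Unless Algorithm 3 ends the test, the outer process reports after $\widetilde O(d)$ queries that there is no ball of radius $\varepsilon/3$. Let $S'\subseteq S$ and $C'\subseteq C$ be the returned points. The same run is valid for the set $\mathcal K'$ defined with $S'$ and $C'$ in place of $S$ and $C$. So $\mathcal K'$ contains no such ball either.

It follows that $S'$ and $C'$ are nonempty, since otherwise a ball about $h\equiv-1$ or $h\equiv1$ would lie in $\mathcal K'$. Their convex hulls are at distance less than $4\varepsilon$. Otherwise some $h$ with $\|y\|=1$ and $|z|\le2$ would satisfy $h\ge\varepsilon$ on $S'$ and $h\le-3\varepsilon$ on $C'$, and the ball about it would lie in $\mathcal K'$.

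Finally, we find convex combinations $w$ of $S'$ and $w''$ of $C'$ with $\|w-w''\|\le5\varepsilon$. After eliminating one coefficient from each, this is a convex feasibility problem in $k=\widetilde O(d)$ variables. Mixing a closest pair with a little of the uniform weights shows that it contains a ball of radius $\varepsilon/\mathrm{poly}(k)$. Theorem 6.3 solves it without evaluating $f$. Then $w\in\mathcal B$ and $f(w)\le\ell+5\varepsilon$, so we have a level test.

**Running time.** Every pass through Algorithm 3 adds a constraint, completes a push, or answers an outer query. There are thus $\widetilde O(d)$ passes. Each takes $\widetilde O(d^\omega)$ time, at most one oracle call and at most one push. Theorem 7.1 applies with $N=\widetilde O(d)$ and $W=\widetilde O(d/\varepsilon)$, so the pushes cost $\widetilde O(nd+d^2)$ in total. ∎

## 10 Herding Algorithm

### 10.1 Herding Problem

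In herding [BLO12], $S$ is a set of $n$ feature vectors in $\mathbb R^d$, and $\mu\in\mathcal B$ is their mean under a given distribution. We seek a short sequence of vertices whose average approximates $\mu$. Theorem 4.1 applies with $f(w)=\frac12\|w-\mu\|^2$. The clock structure also gives equal weights directly.

### 10.2 Convergence Rate and Runtime

**Theorem 10.1.** For any $T\ge1$, in time $\widetilde O((n+T)d)$ we can find vertices $v_1,\dots,v_T\in S$ such that, with probability $1-1/\mathrm{poly}(n)$,
$$\Big\|\frac1t\sum_{i\le t}v_i-\mu\Big\|^2\le\frac{3D_{\max}^2}t\qquad\text{for all }t\le T.$$

*Proof.* Let $r_t=\sum_{i\le t}(v_i-\mu)$, with $r_0=0$. At step $t$, call $\mathrm{Push}(h_t,1)$ with
$$h_t(x)=\langle r_t,x-\mu\rangle/D_{\max}^2-1.$$
Since $h_t(\mu)=-1$ and $s(\mu)>0$, the total elapsed time stays below $1$. Every call therefore returns a vertex $v_{t+1}$, and it satisfies $\langle r_t,v_{t+1}-\mu\rangle<D_{\max}^2$. Hence $\|r_{t+1}\|^2\le\|r_t\|^2+3D_{\max}^2$. The running time follows from Theorem 7.1 with $N=T$ and $W=T(T+1)$. ∎
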